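\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\qed}{\hfill$\Box$}

\title{\bf A Short Proof of a Corrected Stabilization Theorem for Discrete-time
Markov Jump Linear Systems with Control Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Han, Li and Zhang (arXiv:1902.06235) on optimal control and
stabilization of Markov jump linear systems (MJLSs) with input delay $d$. We assume a positive
definite input weight, a positive semi-definite state weight, and exact observability from every
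initial mode. We show that their coupled algebraic Riccati equations (CAREs) are the blocks of a
single Schur complement equation. One completion of squares then proves that the system is mean
square stabilizable if and only if this equation has a positive definite solution. It also gives
uniqueness, their optimal controller and the optimal cost. The statement needs a correction. For
solutions whose matrices $W_i$ are positive definite, the pathwise inequality printed in the
original theorem is sufficient for stabilizability. It is necessary when $d=1$ or the modes are
independent, but a scalar example shows that it is not necessary for any $d\ge2$. Replacing it by
positivity of the original Lyapunov function restores the equivalence for all delays and all finite
Markov chains.

\bigskip
\noindent\textbf{Keywords:} Markov jump linear system, input delay, mean square stabilization,
Riccati equation, Schur complement.
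\end{abstract}

\section{Introduction}

An MJLS is a linear plant whose coefficients are switched by a Markov chain. When its input acts
after a delay, as it often does over a communication network, each control value has to be chosen
before the modes that determine its effect are known. We are concerned with when such a plant can
be stabilized, and whether the infinite horizon optimal controller stabilizes it.

Without delay these questions are well understood. The steady-state quadratic problem was treated
in \cite{CWC86}, and the theory of the associated CAREs is presented in \cite{CFM05}. In
\cite{HLWZ18}, stabilizability under exact observability is characterized by a positive definite
solution of the CAREs. Controllers that learn the mode one step late were studied in \cite{SK98}
and \cite{MMB08}.

For deterministic plants an input delay can be removed by prediction \cite{Art82}. For plants with
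multiplicative noise, a Riccati-type criterion was obtained in \cite{ZLXF15}. Han, Li and Zhang
solved the finite horizon problem for MJLSs with input delay in \cite{HLZ18}, and stated the
infinite horizon criterion as Theorem 3 of \cite{HLZ19}. Related criteria for packet loss models
appear in \cite{LHZ18} and \cite{LLZ20}. The argument of \cite{HLZ19} uses the maximum principle,
the costate formula and four auxiliary identities of \cite{HLZ18}, and the delay-free convergence
theorem of \cite{HLWZ18}. For boundedness and uniqueness it refers to \cite{ZLXF15}.

Our aim is a proof that needs none of these results. It rests on two observations. First, the CAREs
of \cite{HLZ19} are what remains of one equation $Z=\Ric(Z)$, with $\Ric$ a Schur complement, after
the inner blocks of $Z$ are eliminated (Lemma \ref{lem:blocks}). Second, the Lyapunov function of
\cite{HLZ19} is a partial minimum of the quadratic form of $Z$, as one sees by completing the
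square along a trajectory started from zero (Lemma \ref{lem:V}). No costate is needed, and the
increment of that Lyapunov function is never computed.

The second observation also exposes an error. \emph{As printed, Theorem 3 of \cite{HLZ19} is
false for every $d\ge2$}: its inequality (36) can fail for a stable system. We therefore prove it
with that inequality corrected (Theorem \ref{thm:main}), with no restriction on the delay, the
chain or the system matrices beyond Assumptions \ref{as:1} and \ref{as:2}. We also prove its
sufficiency half with the inequality as printed (Theorem \ref{thm:printed}). Remarks
\ref{rem:conv} and \ref{rem:printed} record how we read the original statement. All references to
\cite{HLZ19} are to the arXiv text of February 2019; we have not examined any later version.

Several ingredients are borrowed. Stacking the pending inputs into the state is classical, and is
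used in \cite[Appendix D]{HLZ19} and \cite{LLZ20} to obtain convergence of the finite horizon
equations. The former also identifies the finite horizon gains with one block row of the stacked
Riccati matrix. Our stacked system has the delayed-mode form of \cite{SK98,MMB08}. Monotone
iteration and completion of squares are standard \cite{CFM05}, and the passage from finite cost to
stability in Lemma \ref{lem:cost} follows the idea used in \cite{HLWZ18,HLZ19}. What we add is the
two observations above, the resulting short proof, and the correction.

Section 2 sets up the problem and the basic identity. Section 3 states the results, Section 4 gives
the counterexamples, and Section 5 concludes. The proofs are in the Appendices.

Notations: A prime denotes transposition, $|v|$ is the Euclidean norm, and $\col\{\cdots\}$ stacks
its arguments. For symmetric $M$ we write $\|v\|_M^2=v'Mv$, even if $M$ is indefinite. Inequalities
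between tuples of symmetric matrices are meant componentwise. $\G_k$ is the $\sigma$-field
generated by the modes $\theta(0),\dots,\theta(k)$. As in \cite{HLZ19}, a path of the chain is
indexed backwards, $l_d\to l_{d-1}\to\cdots\to l_0$, and $\Lambda_{l_a}$ denotes expectation over
$l_{a-1},\dots,l_0$ given $l_a$. Empty sums are zero.

\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}

Let $\theta(k)$ be a homogeneous Markov chain on $\Theta=\{1,\dots,L\}$ with transition matrix
$\Pi=(\lambda_{ij})$, and let $d\ge1$. The system and the cost are
\begin{gather}
x(k+1)=A_{\theta(k)}x(k)+B_{\theta(k)}u(k-d),\label{sys}\\
J=\E\sum_{k=0}^\infty\big(\|x(k)\|_Q^2+\|u(k)\|_R^2\big),\label{J}
\end{gather}
where $x(k)\in\mathbb R^n$ and $u(k)\in\mathbb R^m$. The initial data $x(0)=x_0$ and
$u(-d),\dots,u(-1)$ are deterministic. A control is \emph{admissible} if $u(k)$ is
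$\G_k$-measurable for $k\ge0$. Then $x(k+1)$ is $\G_k$-measurable too. Each $\G_k$ is finite, so
all finite horizon expectations exist.

\begin{definition}\label{def:stab}
System \eqref{sys} is mean square stabilizable if, for every initial mode and all initial data,
some constant gain controller
$u(k)=-K_{\theta(k)}\col\{x(k),u(k-d),\dots,u(k-1)\}$ gives $\E|x(k)|^2\to0$.
\end{definition}

\begin{definition}\label{def:obs}
The system $x(k+1)=A_{\theta(k)}x(k)$, $y(k)=Cx(k)$ is exactly observable if there is $N_0$ such
that, for every initial mode, $y(0)=\dots=y(N_0)=0$ a.s.\ implies $x_0=0$.
\end{definition}

The following assumptions are in force throughout.

\begin{assumption}\label{as:1}
$R>0$ and $Q=C'C\ge0$.
\end{assumption}

\begin{assumption}\label{as:2}
The system in Definition \ref{def:obs} is exactly observable.
\end{assumption}

\textbf{Problem 1}: Decide when \eqref{sys} is mean square stabilizable, and in that case find a
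stabilizing controller that minimizes \eqref{J} over all admissible controls.

\begin{remark}\label{rem:conv}
Definition 1 of \cite{HLZ19} omits the term $u(k-d)$. We include it because the controller (37) of
that paper contains it. The definitions in \cite{HLZ19} do not mention the initial mode, and we let
it be arbitrary. Example 3 shows that the theorem fails without these readings. We allow any $N_0$,
whereas \cite{HLZ19} takes $N_0=n$.
\end{remark}

\subsection{Preliminaries}

At time $k$ the controller knows
\[
z(k)=\col\{x(k+1),u(k+1-d),\dots,u(k-1)\}\in\mathbb R^q,\qquad q=n+(d-1)m.
\]
Define $F_j$ by $F_j\,\col\{x,w_1,\dots,w_d\}=\col\{A_jx+B_jw_1,w_2,\dots,w_d\}$. Then \eqref{sys}
becomes
\begin{equation}\label{z}
z(k+1)=F_{\theta(k+1)}\col\{z(k),u(k)\}.
\end{equation}
Put $c(k)=\|x(k+1)\|_Q^2+\|u(k+1-d)\|_R^2$ and $S=\E\sum_{k\ge0}c(k)$, so that
\begin{equation}\label{JS}
J=S+\|x_0\|_Q^2-\sum_{j=1}^{d-1}\|u(-j)\|_R^2 .
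\end{equation}
We study $S$ for \eqref{z} started from an arbitrary pair
$(z(0),\theta(0))=(\zeta,i)\in\mathbb R^q\times\Theta$.

For a tuple $Z=(Z_1,\dots,Z_L)$ of symmetric $q\times q$ matrices, set
\begin{equation}\label{H}
H_i(Z)=\diag\{Q,R,0,\dots,0\}+\sum_{j=1}^L\lambda_{ij}F_j'Z_jF_j
=\begin{bmatrix}Y_i&T_i'\\T_i&W_i\end{bmatrix},
\qquad \Ric_i(Z)=Y_i-T_i'W_i^{-1}T_i .
\end{equation}
Here $W_i$ is $m\times m$, and $\Ric(Z)$ is defined when every $W_i$ is invertible.

\begin{lemma}\label{lem:square}
Let $\Ric(Z)$ be defined and put $r(k)=W_{\theta(k)}u(k)+T_{\theta(k)}z(k)$. For every admissible
control,
\begin{equation}\label{step}
c(k)+\E\big\{\|z(k+1)\|^2_{Z_{\theta(k+1)}}\,\big|\,\G_k\big\}
=\|z(k)\|^2_{\Ric_{\theta(k)}(Z)}+\|r(k)\|^2_{W_{\theta(k)}^{-1}} .
\end{equation}
In particular, if $Z=\Ric(Z)$, then for all $N\ge0$
\begin{equation}\label{sum}
\E\sum_{k=0}^{N-1}c(k)+\E\|z(N)\|^2_{Z_{\theta(N)}}
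=\|\zeta\|^2_{Z_i}+\E\sum_{k=0}^{N-1}\|r(k)\|^2_{W_{\theta(k)}^{-1}} .
\end{equation}
\end{lemma}
\emph{Proof}. Both sides of \eqref{step} equal $\|\col\{z(k),u(k)\}\|^2_{H_{\theta(k)}(Z)}$. Taking
expectations and summing gives \eqref{sum}. \qed

\medskip
The finite horizon costs
\[
S_N=\E\Big\{\sum_{k=1}^N\|x(k)\|_Q^2+\sum_{k=1-d}^{N-1}\|u(k)\|_R^2\Big\}
\]
increase to $S$. Their minima are found by iterating $\Ric$.

\begin{lemma}\label{lem:iter}
Let $Z_i(0)=\diag\{0,R,\dots,R\}$ and $Z(N+1)=\Ric(Z(N))$. The iteration is well defined, with
$W_i\ge R$ at every step, and the minimum of $S_N$ from $(\zeta,i)$ is $\|\zeta\|^2_{Z_i(N)}$.
Moreover, $Z(N)$ is nondecreasing, and $Z(\nu)>0$ for $\nu=N_0+1$.
\end{lemma}
\emph{Proof}. See Appendix \ref{app:iter}.

\section{Main Results}

We begin with the relation between stability and finite cost.

\begin{lemma}\label{lem:cost}
1) If an admissible control has $S<\infty$, then $\E|z(k)|^2\to0$.

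2) If \eqref{sys} is mean square stabilizable, then from every $(\zeta,i)$ some admissible control
has $S<\infty$.
\end{lemma}
\emph{Proof}. See Appendix \ref{app:cost}.

\medskip
Next we recall the CAREs of \cite{HLZ19}. For $i\in\Theta$, the unknowns are symmetric $n\times n$
matrices $P_i,P_i^0$, a symmetric invertible $m\times m$ matrix $W_i$, an $m\times n$ matrix
$T_i^0$, and $m\times m$ matrices $T_i^1,\dots,T_i^{d-1}$. We abbreviate
\begin{gather*}
X_i=P_i-P_i^0,\qquad G_i^{ab}=(T_i^a)'W_i^{-1}T_i^b,\\
\Gamma_0=B_{l_0}'X_{l_0},\qquad
\Gamma_a=\Gamma_{a-1}A_{l_{a-1}}-G_{l_a}^{a0}\quad(1\le a\le d-1).
\end{gather*}
The CAREs are
\begin{align}
P_{l_1}&=\Lambda_{l_1}\big[Q+A_{l_0}'X_{l_0}A_{l_0}\big],\qquad P^0_{l_1}=G^{00}_{l_1},\label{cP}\\
T^0_{l_d}&=\Lambda_{l_d}\big[\Gamma_{d-1}A_{l_{d-1}}\big],\label{cT0}\\
T^j_{l_d}&=\Lambda_{l_d}\Big[\Gamma_{d-j}B_{l_{d-j}}-\sum_{s=d-j+1}^{d-1}G_{l_s}^{s,\,s-d+j}\Big],
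\qquad 1\le j\le d-1,\label{cTj}\\
W_{l_d}&=\Lambda_{l_d}\Big[R+\Gamma_0B_{l_0}-\sum_{s=1}^{d-1}G_{l_s}^{ss}\Big].\label{cW}
\end{align}
Expanding the $\Gamma_a$ gives equations (26)--(31) of \cite{HLZ19} term by term. Its remaining
equations (32)--(35) only define the auxiliary matrices
\begin{equation}\label{alpha}
\delta^j_{l_j}=\Lambda_{l_j}[\Gamma_j],\qquad
\alpha_j'=(\delta_{l_1}^{d-j})'-\sum_{s=1}^{j-1}\alpha_s'W_{l_{s+1}}^{-1}T_{l_{s+1}}^{d-j+s},
\qquad 1\le j\le d-1,
\end{equation}
where our $\alpha_j$ is written $\alpha^{d-j}_{l_1,l_j}$ there.

\begin{lemma}\label{lem:blocks}
The solutions of \eqref{cP}--\eqref{cW} correspond one-to-one to the symmetric solutions of
$Z=\Ric(Z)$. Corresponding solutions have the same $W_i$, they satisfy
$T_i=[T_i^0\ \cdots\ T_i^{d-1}]$, and the first block column of $Z_i$ is
$\col\{X_i,\delta_i^1,\dots,\delta_i^{d-1}\}$.
\end{lemma}
\emph{Proof}. See Appendix \ref{app:blocks}.

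\medskip
From now on we identify corresponding solutions. Fix the initial mode and take $l_s=\theta(d-s)$.
For a $\G_{d-1}$-measurable random vector $\eta$ in $\mathbb R^n$, let
\begin{equation}\label{V}
V(\eta)=\E\Big\{\|\eta\|^2_{X_{l_1}}-\sum_{s=1}^{d-1}\|\hat\eta_s\|^2_{W_{l_{s+1}}^{-1}}\Big\},
\qquad \hat\eta_s=\E\{\alpha_s\eta\mid\G_{d-1-s}\}.
\end{equation}
This is the Lyapunov function of \cite[Appendix E]{HLZ19} at time $d$. It is a quadratic form on a
finite-dimensional space. We write $V>0$ if, for every initial mode, $V(\eta)>0$ whenever $\eta$ is
not a.s.\ zero.

\begin{lemma}\label{lem:V}
For a solution of the CAREs with all $W_i>0$,
\[
V(\eta)=\min\ \E\|\col\{\eta,u(0),\dots,u(d-2)\}\|^2_{Z_{\theta(d-1)}},
\]
where the minimum is over admissible $u(0),\dots,u(d-2)$.
\end{lemma}
\emph{Proof}. See Appendix \ref{app:V}.

\medskip
We can now state the corrected form of Theorem 3 of \cite{HLZ19}.

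\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:1} and \ref{as:2}, the following are equivalent.
\begin{enumerate}
\item[(a)] System \eqref{sys} is mean square stabilizable.
\item[(b)] The CAREs \eqref{cP}--\eqref{cW} have a solution with all $Z_i>0$.
\item[(c)] The CAREs \eqref{cP}--\eqref{cW} have a solution with all $W_i>0$ and $V>0$.
\end{enumerate}
In this case the solutions in (b) and (c) are unique and equal. The controller
\begin{equation}\label{ctrl}
u(k)=-W_i^{-1}\Big[T_i^0A_ix(k)+T_i^0B_iu(k-d)+\sum_{j=1}^{d-1}T_i^ju(k-d+j)\Big],
\qquad i=\theta(k),
\end{equation}
stabilizes \eqref{sys} and is the a.s.\ unique admissible minimizer of \eqref{J}. The optimal cost is
\begin{equation}\label{Jopt}
J^*=\|x_0\|_Q^2+\E\|z(0)\|^2_{Z_{\theta(0)}}-\sum_{j=1}^{d-1}\|u(-j)\|_R^2,
\qquad z(0)=F_{\theta(0)}\col\{x_0,u(-d),\dots,u(-1)\}.
\end{equation}
\end{theorem}
\emph{Proof}. See Appendix \ref{app:main}.

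\medskip
In place of $V>0$, the printed theorem requires that, along all paths,
\begin{equation}\label{Omega}
\Omega:=X_{l_1}-\sum_{s=1}^{d-1}\alpha_s'W_{l_{s+1}}^{-1}\alpha_s>0 .
\end{equation}
It also expresses $J^*$ through states and modes at negative times. The next theorem deals with
both points.

\begin{theorem}\label{thm:printed}
Let Assumptions \ref{as:1} and \ref{as:2} hold.

1) If a solution of the CAREs has all $W_i>0$ and satisfies \eqref{Omega} on the paths of positive
probability, then it satisfies (c). Hence it is the only such solution, and all conclusions of
Theorem \ref{thm:main} hold.

2) If \eqref{sys} is mean square stabilizable, and either $d=1$ or all rows of $\Pi$ are equal,
then the solution in Theorem \ref{thm:main} satisfies \eqref{Omega}.

3) For every $d\ge2$ there is a mean square stabilizable scalar system, with an irreducible
aperiodic chain on two modes, for which the only solution of the CAREs violates \eqref{Omega} on a
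path of positive probability.

4) Suppose that \eqref{sys} is mean square stabilizable, and that the chain and \eqref{z} have been
running since time $-d$, from a deterministic $z(-d)$ and under admissible inputs. Then, with $V$
shifted back by $d$ steps,
\begin{equation}\label{Jpast}
J^*=V(x_0)+\E\sum_{k=-d}^{-1}\Big(\|u(k)+W_{\theta(k)}^{-1}T_{\theta(k)}z(k)\|^2_{W_{\theta(k)}}
-\|u(k)\|_R^2\Big).
\end{equation}
\end{theorem}
\emph{Proof}. See Appendix \ref{app:printed}.

\begin{remark}\label{rem:printed}
The error in \cite{HLZ19} lies in the step from its (21) to its (44), where
$\E\{\alpha_sx(d)\mid\G_{d-1-s}\}$ is replaced by $\alpha_sx(d)$. These can differ even for
deterministic $x(d)$, because $\alpha_s$ depends on later modes. The condition $W_i>0$ is not in
the statement of Theorem 3 of \cite{HLZ19}, but it is used in the proof there, and Example 2 shows
that it cannot be dropped. Formula \eqref{Jpast} is formula (38) of \cite{HLZ19}, with the middle
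weight $W^{-1}$ of the statement read as the $W$ that appears in its derivation.
\end{remark}

\section{Numerical Examples}

All values below are exact.

\medskip
\textbf{Example 1} (inequality \eqref{Omega} is not necessary). Let $d\ge2$, $n=m=1$, $Q=R=1$, and
\[
A_1=B_1=0,\qquad A_2=B_2=4,\qquad \Pi=\begin{bmatrix}1/2&1/2\\1&0\end{bmatrix}.
\]
Both assumptions hold. Mode 2 never occurs twice in a row, so the zero controller gives $x(k)=0$
for $k\ge d+2$.

Take any solution of the CAREs. Mode 2 is followed by mode 1, so \eqref{cT0} gives $T_2^0=0$. For
$a\ge1$ it follows that $\Gamma_a=0$ a.s.\ when $l_a=2$, and hence that
$\Gamma_aA_{l_a}=\Gamma_aB_{l_a}=0$ a.s. Now \eqref{cT0}, \eqref{cTj} and induction on $j$ give
$T_i^j=0$ for all $i,j$. The remaining equations have exactly one solution:
\[
P^0_i=0,\qquad X_1=9,\qquad X_2=1,\qquad W_i=1+16(\Pi^d)_{i2}.
\]
Here $\delta_1^1=8$, every other $\delta_i^j$ is zero, and $\alpha_s=\delta_{l_1}^{d-s}$. Since
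$(\Pi^d)_{12}=\frac13\big(1-(-\frac12)^d\big)\le\frac38$, we have $W_1\le7$. The path
$l_d=\dots=l_1=1$ has positive probability, and on it
\[
\Omega=9-\frac{64}{W_1}\le-\frac17<0 .
\]
For $d=2$ we get $W_1=5$ and $\Omega=-19/5$. Averaging does not help, since the mean of $\Omega$
given $l_2=1$ is $-7/5$. In contrast,
$Z_1=\left[\begin{smallmatrix}9&8\\8&9\end{smallmatrix}\right]$ and $Z_2=I$ are positive definite,
as Theorem \ref{thm:main} requires.

\medskip
\textbf{Example 2} (the condition $W_i>0$ is needed). Let $d=2$, $Q=R=1$, $A_1=B_1=2$,
$A_2=B_2=-2$, and all $\lambda_{ij}=1/2$. The only solution of the CAREs has $T_i^0=T_i^1=0$,
$X_i=W_i=-1/3$ and $\delta_i^1=-4/3$, so $\Omega=5>0$. However, for $k\ge2$ every admissible
control gives $\E\{x(k)\mid\G_{k-2}\}=0$. Therefore
$\E x(k+1)^2=4\E x(k)^2+4\E u(k-2)^2$, and the system is not stabilizable.

\medskip
\textbf{Example 3} (the readings in Remark \ref{rem:conv}). Let $L=d=1$, $A_1=3$ and $B_1=Q=R=1$.
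The CAREs reduce to $X=1+9X/(1+X)$, which has a positive root. Yet no controller $u(k)=-Kx(k)$
stabilizes, because the roots of $\mu^2-3\mu+K$ add up to $3$.

Next let $d=1$, $L=2$, $\Pi=I$, $B_1=B_2=0$, $R=1$, $C=[1\ \ 0]$,
$A_1=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$ and $A_2=0$. This system is stable,
and it is exactly observable under the initial distribution $(1/2,1/2)$, though not from mode 2.
The matrix $X_2=Q$ is singular.

\section{Conclusion}

Under Assumptions \ref{as:1} and \ref{as:2}, an MJLS with input delay is mean square stabilizable
exactly when $Z=\Ric(Z)$ has a positive definite solution. This equation is equivalent to the CAREs
of \cite{HLZ19}, and identity \eqref{step} yields existence, stability, optimality and uniqueness.
For solutions with $W_i>0$, the pathwise inequality \eqref{Omega} remains a sufficient test, and
the necessary and sufficient one is $V>0$.

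\appendix

\section{Proof of Lemma \ref{lem:iter}}\label{app:iter}

\emph{Proof}. If $Z\ge Z(0)$, then $H_i(Z)\ge H_i(Z(0))=\diag\{Q,R,\dots,R\}$. Hence $W_i\ge R$ and
\[
\|\zeta\|^2_{\Ric_i(Z)}=\min_w\|\col\{\zeta,w\}\|^2_{H_i(Z)}\ge\|\zeta\|^2_{Z_i(0)} .
\]
So the iteration is well defined. Note that
$S_N=\E\{\sum_{k=0}^{N-1}c(k)+\|z(N)\|^2_{Z_{\theta(N)}(0)}\}$. Apply \eqref{step} at time $k$ with
$Z=Z(N-1-k)$ and sum over $k<N$. This writes $S_N$ as $\|\zeta\|^2_{Z_i(N)}$ plus nonnegative
terms, all of which vanish when each $u(k)$ is chosen to make $r(k)=0$. This identifies the
minimum, and $S_N\le S_{N+1}$ gives $Z(N)\le Z(N+1)$.

Suppose $\|\zeta\|^2_{Z_i(\nu)}=0$. The minimizing control then has $u(k)=0$ for $1-d\le k<\nu$ and
$Cx(k)=0$ for $1\le k\le\nu$, a.s. Condition on any possible value of $\theta(1)$. Assumption
\ref{as:2} gives $x(1)=0$, so $\zeta=0$. \qed

\section{Proof of Lemma \ref{lem:cost}}\label{app:cost}

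\emph{Proof}. 1) Choose $\varepsilon>0$ with $Z_i(\nu)\ge\varepsilon I$ for all $i$. Lemma
\ref{lem:iter}, applied from time $k$ conditionally on $\G_k$, gives
\[
\varepsilon\,\E|z(k)|^2\le
\E\Big\{\sum_{t\ge k+1}\|x(t)\|_Q^2+\sum_{t\ge k+1-d}\|u(t)\|_R^2\Big\}.
\]
The right side is a tail of the convergent series $S$.

2) Take $u(0)=0$. Together with $\zeta$, this gives a full set of initial data for \eqref{sys} at
time 1. After conditioning on $\theta(1)$ and shifting time, it suffices to achieve $J<\infty$ from
any given initial mode and initial data of \eqref{sys}.

Use the controller of Definition \ref{def:stab}. Then $\xi(k)=\col\{x(k),u(k-d),\dots,u(k-1)\}$
obeys $\xi(k+1)=M_{\theta(k)}\xi(k)$ for some constant matrices $M_i$. The moments
$\Sigma_j(k)=\E\{\xi(k)\xi(k)'1_{\theta(k)=j}\}$ satisfy the time-invariant linear recursion
$\Sigma_j(k+1)=\sum_i\lambda_{ij}M_i\Sigma_i(k)M_i'$. Hence $f(w)=\sum_k\E|x(k)|^2w^k$ is rational.
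Its coefficients tend to zero, so $(1-|w|)f(w)\to0$ as $|w|\uparrow1$. Thus $f$ has no pole in
$|w|\le1$, and $\sum_k\E|x(k)|^2<\infty$.

Definition \ref{def:stab} does not bound $u$, so we discard the part of $u$ that has no effect. Let
$U_i=\E\{B_{\theta(d)}'B_{\theta(d)}\mid\theta(0)=i\}$. For every $\G_k$-measurable $v$ we have
$\E|B_{\theta(k+d)}v|^2=\E\|v\|^2_{U_{\theta(k)}}$. By \eqref{sys}, therefore,
$\sum_k\E\|u(k)\|^2_{U_{\theta(k)}}<\infty$. For $k\ge0$ let $\tilde u(k)$ be the orthogonal
projection of $u(k)$ on the range of $U_{\theta(k)}$. Taking $v=u(k)-\tilde u(k)$ shows that the
admissible control $\tilde u$ produces the same states a.s. Also
$|\tilde u(k)|^2\le\gamma\|u(k)\|^2_{U_{\theta(k)}}$ for some constant $\gamma$. So $\tilde u$ has
finite cost. \qed

\section{Proof of Lemma \ref{lem:blocks}}\label{app:blocks}

\emph{Proof}. Number the blocks of $Z_i$ by $0,\dots,d-1$ and those of $H_i=H_i(Z)$ by $0,\dots,d$.
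By \eqref{H}, the blocks of $H$ on and below the diagonal are, with $2\le b\le a\le d$,
\begin{align*}
H^{00}_{l_1}&=\Lambda_{l_1}[Q+A_{l_0}'Z^{00}_{l_0}A_{l_0}],&
H^{10}_{l_1}&=\Lambda_{l_1}[B_{l_0}'Z^{00}_{l_0}A_{l_0}],&
H^{11}_{l_1}&=\Lambda_{l_1}[R+B_{l_0}'Z^{00}_{l_0}B_{l_0}],\\
H^{a0}_{l_1}&=\Lambda_{l_1}[Z^{a-1,0}_{l_0}A_{l_0}],&
H^{a1}_{l_1}&=\Lambda_{l_1}[Z^{a-1,0}_{l_0}B_{l_0}],&
H^{ab}_{l_1}&=\Lambda_{l_1}[Z^{a-1,b-1}_{l_0}].
\end{align*}
The equation $Z=\Ric(Z)$, together with the definition of $T_i$ and $W_i$, reads
\begin{gather}
Z_i^{ab}=H_i^{ab}-G_i^{ab}\qquad(0\le b\le a\le d-1),\label{inner}\\
[T_i^0\ \cdots\ T_i^{d-1}\ \ W_i]=[H_i^{d0}\ \cdots\ H_i^{dd}].\label{last}
\end{gather}
Regard $X_i=Z_i^{00}$, $T_i$ and $W_i$ as the unknowns. For $a\ge1$, row $a$ of $H$ involves only
row $a-1$ of $Z$. So the equations \eqref{inner} with $a\ge1$ simply define the other blocks of a
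symmetric $Z$, one row after another. Induction on $a$ gives $Z^{a0}=\delta^a$ for $a\ge1$, and
\[
H^{a+1,0}_{l_{a+1}}=\Lambda_{l_{a+1}}[\Gamma_aA_{l_a}],\qquad
H^{a+1,1}_{l_{a+1}}=\Lambda_{l_{a+1}}[\Gamma_aB_{l_a}]+1_{a=0}\,R\qquad(0\le a\le d-1).
\]
Following a diagonal from block $(d,j)$ up to column 1 gives
\[
H^{dj}_{l_d}=\Lambda_{l_d}\Big[H^{d-j+1,\,1}_{l_{d-j+1}}-\sum_{s=d-j+1}^{d-1}G_{l_s}^{s,\,s-d+j}\Big]
\qquad(1\le j\le d).
\]
Thus \eqref{last} is exactly \eqref{cT0}--\eqref{cW}. The one remaining equation,
$X_i=H_i^{00}-G_i^{00}$, is \eqref{cP} with $P_i=H_i^{00}$ and $P_i^0=G_i^{00}$. \qed

\section{Proof of Lemma \ref{lem:V}}\label{app:V}

\emph{Proof}. For $d=1$ there is nothing to prove. Let $d\ge2$ and put $T_i^d=W_i$. Run \eqref{z}
from $z(0)=0$ with the given inputs. They have no effect on the state up to time $d$. So
$c(0)=\dots=c(d-2)=0$, $z(d-1)=\col\{0,u(0),\dots,u(d-2)\}$, and
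\[
e_s:=r(d-1-s)=\sum_{j=s}^{d-1}T_{l_{s+1}}^{d-j+s}u(d-1-j),\qquad 1\le s\le d-1 .
\]
Identity \eqref{sum} with $N=d-1$ evaluates the part of the form that is quadratic in the inputs:
\[
\E\|\col\{0,u(0),\dots,u(d-2)\}\|^2_{Z_{l_1}}=\E\sum_{s=1}^{d-1}\|e_s\|^2_{W_{l_{s+1}}^{-1}} .
\]
Definition \eqref{alpha} says that
$(\delta_{l_1}^{d-j})'=\sum_{s=1}^j\alpha_s'W_{l_{s+1}}^{-1}T_{l_{s+1}}^{d-j+s}$. By Lemma
\ref{lem:blocks}, the cross term is therefore
\[
2\eta'\sum_{j=1}^{d-1}(\delta_{l_1}^{d-j})'u(d-1-j)
=2\sum_{s=1}^{d-1}(\alpha_s\eta)'W_{l_{s+1}}^{-1}e_s .
\]
Since $W_{l_{s+1}}^{-1}e_s$ is $\G_{d-1-s}$-measurable, $\alpha_s\eta$ may be replaced by
$\hat\eta_s$ under the expectation. Adding $\E\|\eta\|^2_{X_{l_1}}$, we obtain
\[
\E\|\col\{\eta,u(0),\dots,u(d-2)\}\|^2_{Z_{l_1}}
=V(\eta)+\E\sum_{s=1}^{d-1}\|e_s+\hat\eta_s\|^2_{W_{l_{s+1}}^{-1}} .
\]
Finally, $e_s$ is $W_{l_{s+1}}u(d-1-s)$ plus terms in earlier inputs. So admissible
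$u(0),\dots,u(d-2)$ can be chosen in turn to make every $e_s+\hat\eta_s$ zero. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{Proof}. (a)$\Rightarrow$(b). By Lemma \ref{lem:iter} and part 2) of Lemma \ref{lem:cost},
$\|\zeta\|^2_{Z_i(N)}$ is nondecreasing and bounded in $N$ for each $(\zeta,i)$. So $Z(N)$
converges to some $Z\ge Z(\nu)>0$. Since $W_i\ge R$ along the iteration, we may pass to the limit
and get $Z=\Ric(Z)$.

(b)$\Rightarrow$(c). We have $W_i=\sum_j\lambda_{ij}Z_j^{d-1,d-1}>0$ if $d\ge2$, and $W_i\ge R$ if
$d=1$. Lemma \ref{lem:V} then gives $V>0$ for the same solution.

(c)$\Rightarrow$(a). Let $Z$ be any solution as in (c). Start from any $(\zeta,i)$ and use the
feedback $r(k)=0$, which is \eqref{ctrl}. For $N\ge d-1$, apply Lemma \ref{lem:V} from time
$N-d+1$, conditionally on $\G_{N-d+1}$, with $\eta=x(N+1)$. It gives
$\E\|z(N)\|^2_{Z_{\theta(N)}}\ge0$. Hence \eqref{sum} yields $S\le\|\zeta\|^2_{Z_i}<\infty$. By
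part 1) of Lemma \ref{lem:cost}, \eqref{ctrl} is stabilizing.

For the remaining assertions, take any admissible control with $S<\infty$. By part 1) of Lemma
\ref{lem:cost}, the terminal term in \eqref{sum} tends to zero, so
\[
S=\|\zeta\|^2_{Z_i}+\E\sum_{k=0}^\infty\|r(k)\|^2_{W_{\theta(k)}^{-1}} .
\]
Thus $\min S=\|\zeta\|^2_{Z_i}$, and the minimum is attained exactly when $r(k)=0$ a.s.\ for all
$k$. Since $\min S$ does not depend on the chosen solution, and $(\zeta,i)$ is arbitrary, $Z$ is
unique. Averaging over $\theta(0)$ and using \eqref{JS} gives \eqref{Jopt}. \qed

\section{Proof of Theorem \ref{thm:printed}}\label{app:printed}

\emph{Proof}. 1) Since $W_{l_{s+1}}$ is $\G_{d-1-s}$-measurable, \eqref{V} can be written as
\begin{equation}\label{gap}
V(\eta)=\E\|\eta\|_\Omega^2+\E\sum_{s=1}^{d-1}\|\alpha_s\eta-\hat\eta_s\|^2_{W_{l_{s+1}}^{-1}} .
\end{equation}
So $W_i>0$ and \eqref{Omega} imply $V>0$.

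2) If $d=1$, then $\Omega=Z_{l_1}>0$. If the rows of $\Pi$ are equal, then $H_i(Z)$ does not depend
on $i$, and neither do $Z_i$, $T_i$ and $W_i$. Hence $\alpha_s$ and $\Omega$ are constant. For
constant $\eta\ne0$, \eqref{gap} gives $\|\eta\|^2_\Omega=V(\eta)>0$.

3) This is Example 1.

4) Summing \eqref{step} over $-d\le k\le-2$ gives
\[
\E\|z(-1)\|^2_{Z_{\theta(-1)}}=\kappa+\E\sum_{k=-d}^{-2}\|r(k)\|^2_{W_{\theta(k)}^{-1}},\qquad
\kappa=\E\Big\{\|z(-d)\|^2_{Z_{\theta(-d)}}-\sum_{k=-d}^{-2}c(k)\Big\}.
\]
Here $z(-1)=\col\{x_0,u(-d),\dots,u(-2)\}$, and neither $x_0$ nor $\kappa$ depends on
$u(-d),\dots,u(-2)$. Minimizing over these inputs and using Lemma \ref{lem:V} shows that
$\kappa=V(x_0)$. One more step of \eqref{step} gives
\[
\E\big\{\|x_0\|_Q^2+\|u(-d)\|_R^2+\|z(0)\|^2_{Z_{\theta(0)}}\big\}
=V(x_0)+\E\sum_{k=-d}^{-1}\|r(k)\|^2_{W_{\theta(k)}^{-1}} .
\]
Apply \eqref{Jopt} conditionally on the modes before time $0$, take expectations, and substitute
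this equality. The result is \eqref{Jpast}. \qed

\end{document}
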